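# Horizon Dependence of Learning-Assisted Algorithm Unrolling: Nearly Tight Bounds for One Budget and an Exponential Lower Bound for Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-Assisted Algorithm Unrolling (LAAU; Yang and Ren 2023) allocates a strict budget over $N$ steps by feeding the remaining budget to a learned price model. Its generalization bound is exponential in $N$. We determine how much of this growth is necessary.

Consider one budget, strongly convex costs with bounded marginal value, Lipschitz demand, and price models of capacity $A\ge4$. Suppose the normalized slope of the price in the remaining budget lies in $[-1,\gamma]$, where $0\le\gamma\le1$. In the worst case over such problems and model classes, the minimax excess cost per step from $n$ episodes is
$$\min\{1,\ (1+\gamma)^N\sqrt{A/n}\}$$
up to powers of $\ln n$. The lower bound holds against every learner, already for norm-bounded linear models of unrestricted dimension. The upper bound allows a different model at every step, but its algorithm is not computationally efficient.

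In particular, decreasing prices ($\gamma=0$) admit a horizon-free rate. This fails with two budgets, where gradients of concave potentials can require exponentially many episodes.

## 1 Introduction

Online optimization with budget constraints arises whenever a fixed resource, such as server capacity or spectrum, is divided among requests as they arrive. When the requests are correlated, past episodes can indicate how much of the resource to save. A basic question is how many episodes are needed.

Yang and Ren (2023) proposed LAAU for this problem. A machine learning model maps the remaining budget and current context to a Lagrangian multiplier, or price, and an optimization layer converts that price to an action. They bound the excess cost over the best model in the class by a Rademacher complexity. For one budget and linear models with weight norm $Z$ and feature norm $W$, their appendix bounds this complexity by
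$$N^2\Upsilon_N\frac{ZW}{\sqrt n},\qquad \Upsilon_N\propto(1+\Gamma_{g,x}\Gamma_{p,b}+\Gamma_{g,x}\Gamma_{p,\lambda}\Gamma_{f,b})^{N-2}.\tag{1}$$
The $\Gamma$'s are Lipschitz constants of the consumption $g$, the layer $p$ and the model $f$. Whenever the budget can bind, $\Gamma_{g,x}\Gamma_{p,b}\ge1$, so the base is at least $2$.

The exponential factor measures how perturbations propagate through the budget. Such sensitivity does not by itself make learning hard, because a learner could avoid unstable policies. A lower bound must show that instability helps the best model in a way that no learner can reproduce.

**Contribution.** We prove three results, under the regularity conditions of Assumption 1.

1. For one budget, capacity $A\ge4$ and normalized price slopes in $[-1,\gamma]$ with $0\le\gamma\le1$, the worst-case minimax excess cost per step is $\min\{1,(1+\gamma)^N\sqrt{A/n}\}$, up to powers of $\ln n$ (Theorems 5.1 and 5.2). The exponential factor is therefore necessary, and its base depends only on how fast the price can *rise* with the remaining budget.
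2. With two budgets, exponentially many episodes can be necessary even if the prices are gradients of concave functions, with an arbitrarily small fixed Lipschitz constant (Theorem 5.3).
3. With one budget and steeply decreasing prices, every method that returns a model from the class can need exponentially many episodes (Theorem 5.5). On the same class, our algorithm has vanishing excess cost per step as $n,N\to\infty$.

Our hard models have dimension growing with $n$. They limit dimension-free bounds such as (1), and we make no lower-bound claim for networks of a fixed size.

## 2 Related Works

**Constrained online optimization.** Dual mirror descent adjusts prices to meet a spending target (Balseiro, Lu and Mirrokni 2020). Balseiro et al. (2023) learn such targets from one sample path when requests are independent, and Ghuge, Singla and Wang (2025) give single-sample guarantees for several resources. Stradi et al. (2025) compete with benchmarks that follow a given spending plan. We borrow the idea of tracking a plan with a dual variable. Our benchmark is a class of feedback policies, so the plan depends on the contexts and must itself be learned.

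**Learning policies from trajectories.** Jin et al. (2024) prove a sample lower bound linear in the horizon for posted pricing of one item with correlated buyers. Xie, Ma and Xin (2024) prove horizon-free generalization for non-stationary base-stock policies under correlated demand. Theirs is the closest positive result we know. It concerns a different inventory model with one scalar parameter per period, whereas we learn a feedback function at each step. General composition bounds (Maurer 2016) multiply Lipschitz constants across layers, as (1) does. We know of no earlier lower bound for LAAU.

**Tools.** Chained exponential weights follow Cesa-Bianchi and Lugosi (1999) and Gaillard and Gerchinovitz (2015). Sequential covers and quadratic offsets appear in Rakhlin and Sridharan (2014). Building covers from lists of corrections follows Zhang (2002) and Ben-David, Pál and Shalev-Shwartz (2009). We also use the last-crossing argument familiar from Skorokhod's reflection problem, and Assouad's hypercube method.

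## 3 Problem Formulation

An episode has a budget $B\in[0,N]$, known at the start, and contexts $c_1,\dots,c_N$, revealed in order. After seeing $c_t$, the agent picks $x_t$ in a compact convex set $\mathcal X$, pays $l(x_t,c_t)$ and consumes $g(x_t,c_t)\in[0,1]$. Total consumption must not exceed $B$. We write $L(\pi)$ for the total cost of a policy $\pi$.

Episodes are drawn independently from an unknown distribution $\mathcal P$, with arbitrary dependence inside an episode. There is one budget except in Theorem 5.3(b), where consumption, budgets and prices are vectors. Throughout, $n,N\ge2$, all functions are measurable, and $C,c_0>0$ are absolute constants.

**Assumption 1.** For each context $c$, the cost $l(\cdot,c)$ is continuous and strongly convex. The consumption $g(\cdot,c)$ is continuous and convex, and it vanishes at some action. In addition:

- The reduced cost $\ell_c(y)=\min\{l(x,c):g(x,c)\le y\}$ is $1$-Lipschitz on $[0,1]$.
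- The demand $D_c(\lambda)$, defined as the consumption of $\arg\min_{x\in\mathcal X}\{l(x,c)+\lambda_+g(x,c)\}$, is $\kappa$-Lipschitz.

Both $\ell_c$ and $D_c$ are nonincreasing, and $\ell_c$ is convex.

A *price model* is a sequence $f=(f_1,\dots,f_N)$ of real functions of the remaining budget and the context. Given the remaining budget $b_t$, its unrolled policy $h_f$ minimizes $l+f_t(b_t,c_t)_+\,g$ subject to $g\le b_t$. By convexity, it consumes
$$y_t^f=\min\{b_t,\ D_{c_t}(f_t(b_t,c_t))\}$$
and pays $\ell_{c_t}(y_t^f)$. We call $Y_t^f=\sum_{s\le t}y_s^f$ its *spending path*.

A learner maps $n$ training episodes to a feasible online policy $\hat\pi$, which may be randomized and may use the whole history. The minimax excess cost per step of a class $\mathbb F$ is
$$\mathcal E_n(\mathbb F)=\inf_{\text{learners}}\ \sup_{\mathcal P}\ \frac1N\Big(\mathrm E[L(\hat\pi)]-\inf_{f\in\mathbb F}\mathrm E[L(h_f)]\Big).$$
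The policy that consumes nothing shows that $\mathcal E_n\le1$. We write $\mathcal E_n^{\rm prop}$ for the same quantity over *proper* learners, which return some $h_f$ with $f\in\mathbb F$.

**Definition 1 (Slopes).** The class $\mathbb F$ has *upward slope* at most $\gamma\ge0$ if
$$\kappa\big(f_t(b,c)-f_t(b',c)\big)\le\gamma(b-b')\qquad\text{for all } f\in\mathbb F,\ t,\ c \text{ and } b>b'.$$
It is *non-overshooting* if the left side is also at least $-(b-b')$. We put $\rho=1+\gamma$. We set $\chi=0$ for a non-overshooting class and $\chi=1$ otherwise.

A *forecaster* reads a sequence of inputs and outputs a real number after each one.

**Definition 2 (Capacity).** The class $\mathbb F$ has *capacity* $A\ge1$ if the following holds for every step $t$, integer $m\ge1$, accuracy $r\in(0,1]$ and set $G\subset[0,N]$ with $|G|\le m$. There is a set of at most $(2m+1)^{A/r^2}$ forecasters such that, for every $f\in\mathbb F$ and every sequence of at most $m$ inputs $(b,c)$ with $b\in G$, one of them is within $r$ of $\kappa f_t$ on all these inputs.

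Capacity concerns one step at a time, so weights need not be shared across steps.

**Proposition 3.1.** The following classes have capacity $\max\{1,A_0\}$.

1. Linear models $f_t=\theta_t^\top\phi_t(b,c)$ with $\|\theta_t\|\le Z$ and $\|\phi_t\|\le W$, where $A_0=(\kappa ZW)^2$.
2. Arbitrary nonincreasing functions $f_t:[0,N]\to[0,1]$ of the budget alone, where $A_0=\kappa$.
3. Models, such as neural networks, for which $\kappa f_t$ is uniformly $\Lambda$-Lipschitz in a parameter from the unit ball of $\mathbb R^P$, where $A_0=P\ln(1+2\Lambda)$.

All proofs are in the appendix.

## 4 Learning-Assisted Path Tracking

This section describes the algorithm that matches our lower bound.

### 4.1 Reduction to Spending Paths

A policy whose own prices move slowly needs only an approximation to the benchmark's cumulative spending.

**Lemma 4.1.** Let $\lambda_t\in\mathbb R$, let $y_t$ minimize $\ell_{c_t}(y)+\lambda_ty$ on $[0,1]$, and put $Y_t=\sum_{s\le t}y_s$. Let $\pi$ take the cheapest action consuming at most $\min\{y_t,(B-Y_{t-1})_+\}$. Set $\lambda_{N+1}=\mathbf 1\{Y_N>B\}$. Then $\pi$ is feasible, and for every $f$,
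$$L(\pi)-L(h_f)\le\sum_{t=1}^N(\lambda_{t+1}-\lambda_t)(Y_t-Y_t^f).$$

The right side is the regret of an online linear prediction problem. Its targets are the $Y_t^f$, and its feedback consists of the price increments.

### 4.2 Forecasting the Path

**Lemma 4.2 (Aggregation).** Let $K\ge1$ and $r_k=2^{-k}r_0$. Let $\mathbb G_0=\{0\},\mathbb G_1,\dots,\mathbb G_K$ be sets of forecasters with $\ln|\mathbb G_k|\le4^kH$. For each $\alpha>0$ there is an aggregator that, in round $j$, reads an input, outputs $p_j$ and receives arbitrary feedback $d_j\in\mathbb R$. It has two properties.

(a) Suppose that, for every $0\le k\le K$, a target sequence $(v_j)$ is uniformly within $r_k$ of some member of $\mathbb G_k$. Then
$$\sum_jd_j(p_j-v_j)\le\frac\alpha2\sum_jd_j^2+\frac{18K^2Hr_0^2}{\alpha}+r_K\sum_j|d_j|.$$

(b) We have $|p_j|\le3r_0$, and $p_{j+1}$ is continuous in $d_j$. If every forecaster changes by at most $\omega$ between rounds $j$ and $j+1$, then $|p_{j+1}-p_j|\le\alpha|d_j|+2K\omega$.

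The next result is the main step. Although a model consists of $N$ separate functions, the number of forecasters needed for its spending path does not depend on $N$.

**Proposition 4.3 (Covering the Paths).** Let $\mathbb F$ have capacity $A$ and upward slope at most $\gamma$. There is a number $Q\le CA\ln^3n$ with the following property. If $Q\le n$ and $\delta\in[1/n,1]$, there is a set $\mathbb G(\delta)$ of at most $(2n^2+1)^{Q/\delta^2}$ forecasters, reading $n$ episodes one step at a time, such that:

- Every forecaster changes by at most $3$ between consecutive steps of an episode.
- For every $f\in\mathbb F$ and every sequence of $n$ episodes, one forecaster is within $\rho^N(13\delta N+\chi)$ of $Y_t^f$ at every step of every episode.

### 4.3 Tracking the Forecast

Let $K=\lfloor\log_2n\rfloor$ if $\chi=0$, and $K=\lfloor\log_2\min\{n,N\}\rfloor$ otherwise. Set
$$r_0=14\rho^NN,\qquad H=Q\ln(2n^2+1),\qquad \mu=r_0\sqrt{36K^2H/n+2K2^{-K}}.\tag{2}$$

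**Algorithm 1: Path Tracking**

Initialize one aggregator with $\mathbb G_k=\mathbb G(2^{-k})$ for $1\le k\le K$ and $\alpha=\mu/2$. Keep its state across episodes. In each episode:

1. At step $t$, read $c_t$ and choose $(y_t,\lambda_t)$ satisfying
$$y_t\in\arg\min_{y\in[0,1]}\{\ell_{c_t}(y)+\lambda_ty\},\qquad Y_t=p_t+\mu\lambda_t.\tag{3}$$
Here $p_t$ is the aggregator's forecast. For $t>1$, it is computed after giving the feedback $d_{t-1}=\lambda_t-\lambda_{t-1}$.
2. Take the action specified in Lemma 4.1.
3. After step $N$, give the feedback $d_N=\mathbf 1\{Y_N>B\}-\lambda_N$.

System (3) has a solution. Let $y(w)$ minimize $\ell_{c_t}(y)+(y-w)^2/2$ on $[0,1]$, and put $\lambda(w)=y(w)-w$. This pair satisfies the first condition and is continuous in $w$. Since $p_t$ is bounded and continuous, $Y_{t-1}+y(w)-p_t-\mu\lambda(w)$ is continuous and tends to $\pm\infty$ as $w\to\pm\infty$. We take its smallest root.

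## 5 Performance Analysis

Put $\Phi=\min\{1,(1+\gamma)^N\sqrt{A/n}\}$.

**Theorem 5.1 (Lower Bound).** Let $A\ge4$, $\gamma\in[0,1]$ and $n,N\ge2$. There are a one-budget problem satisfying Assumption 1 with $\kappa=1$, and a class $\mathbb F$ of linear models, such that
$$\mathcal E_n(\mathbb F)\ge\frac{c_0\,\Phi}{1+\min\{\gamma N,\ln n\}}.$$
The models share one weight vector across steps and satisfy $Z^2W^2\le A$. They are non-overshooting and have upward slope at most $\gamma$.

**Theorem 5.2 (Upper Bound).** Consider one budget under Assumption 1, and let $\mathbb F$ have capacity $A$ and upward slope at most $\gamma$. There is a feasible online algorithm such that, on every sequence of $n$ episodes and for every $f\in\mathbb F$,
$$\frac1{nN}\sum_{i=1}^n\big(L_i(\mathrm{alg})-L_i(h_f)\big)\le C(1+\gamma)^N\left(\sqrt{\frac An}\,\ln^3n+\chi\sqrt{\frac{\ln N}{N}}\right).$$
Here $L_i$ is the cost in episode $i$. The same bound holds for $\mathcal E_n(\mathbb F)$.

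**Remark 1.** For non-overshooting classes with $A\ge4$ and $\gamma\le1$, the two theorems place the worst-case value of $\mathcal E_n$ between $\Phi/(C\ln n)$ and $C\Phi\ln^3n$. At $\gamma=0$ the horizon disappears. For example, one can compete with all sequences of nonincreasing $(1/\kappa)$-Lipschitz price curves with values in $[0,1]$ at rate $O(\sqrt{(1+\kappa)/n}\,\ln^3n)$.

**Remark 2.** The online guarantee of Yang and Ren assumes random episodes and a Polyak–Łojasiewicz inequality. Theorem 5.2 needs neither. Their method is stochastic gradient descent, however, while Algorithm 1 maintains exponentially many forecasters.

We next show that a constant excess cost can persist for exponentially many episodes. With several budgets, the natural counterpart of a decreasing price is the gradient of a concave value function. This structure does not prevent the lower bound.

**Theorem 5.3.** Fix $\gamma\in(0,1]$. Let $N$ be a sufficiently large multiple of $4$, and let $n\le e^{\gamma N/20}$. In each case below there are a problem with quadratic costs and linear consumption, and a linear class with shared weights and $Z,W\le2$, such that $\mathcal E_n(\mathbb F)\ge1/512$.

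(a) There is one budget, and every price has slope in $[0,\gamma]$.

(b) There are two budgets, and every $f_t(\cdot,c)$ is the $5\gamma$-Lipschitz gradient of a concave function.

Finally, we consider training within the class, as LAAU does. For shared linear weights without overshooting, bound (1) can be improved to nearly match Theorem 5.1.

**Proposition 5.4.** Consider one budget under Assumption 1. Let $\mathbb F$ be a non-overshooting linear class with shared weights and upward slope at most $\gamma$, and put $A=\max\{1,(\kappa ZW)^2\}$. The Rademacher complexity of its total costs is at most
$$CN(1+\gamma)^N\sqrt{A\ln(nN)/n}\,\ln n.$$

Steeper prices can defeat every proper learner, even when $\gamma=0$.

**Theorem 5.5.** Let $N\ge12$ and $n\le2^N$. There are a one-budget problem satisfying Assumption 1 with $\kappa=1$, and a linear class with shared weights and $Z^2W^2\le3$, such that $\mathcal E_n^{\rm prop}(\mathbb F)\ge1/512$. All prices in the class are nonincreasing and $3$-Lipschitz in the budget.

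**Remark 3.** For any class with these properties, Theorem 5.2 gives $\mathcal E_n=O(\ln^3n/\sqrt n+\sqrt{\ln N/N})$. The obstacle in Theorem 5.5 is thus the requirement to return a member of the class.

## 6 Conclusion

For one budget and normalized price slopes in $[-1,\gamma]$ with $\gamma\le1$, we have determined the worst-case statistical cost of competing with unrolled price models, up to powers of $\ln n$. The horizon enters through $(1+\gamma)^N$ and vanishes from the rate for decreasing prices. With two budgets, concavity no longer gives this protection. It remains open whether an efficient algorithm attains Theorem 5.2, and whether its additional term for overshooting models is optimal.

## References

- Balseiro, S.; Kumar, R.; Mirrokni, V.; Sivan, B.; and Wang, D. 2023. Robust Budget Pacing with a Single Sample. arXiv:2302.02006.
- Balseiro, S.; Lu, H.; and Mirrokni, V. 2020. Dual Mirror Descent for Online Allocation Problems. arXiv:2002.10421.
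- Ben-David, S.; Pál, D.; and Shalev-Shwartz, S. 2009. Agnostic Online Learning. *COLT*.
- Cesa-Bianchi, N.; and Lugosi, G. 1999. On Prediction of Individual Sequences. *Annals of Statistics* 27(6).
- Gaillard, P.; and Gerchinovitz, S. 2015. A Chaining Algorithm for Online Nonparametric Regression. *COLT*.
- Ghuge, R.; Singla, S.; and Wang, Y. 2025. Single-Sample and Robust Online Resource Allocation. arXiv:2505.02963.
- Jin, B.; Kesselheim, T.; Ma, W.; and Singla, S. 2024. Sample Complexity of Posted Pricing for a Single Item. arXiv:2406.00819.
- Maurer, A. 2016. A Chain Rule for the Expected Suprema of Gaussian Processes. *Theoretical Computer Science* 650. arXiv:1411.2635.
- Rakhlin, A.; and Sridharan, K. 2014. Online Non-Parametric Regression. *COLT*.
- Stradi, F. E.; Castiglioni, M.; Marchesi, A.; Gatti, N.; and Kroer, C. 2025. No-Regret Learning Under Adversarial Resource Constraints: A Spending Plan Is All You Need! arXiv:2506.13244.
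- Xie, Y.; Ma, W.; and Xin, L. 2024. VC Theory for Inventory Policies. arXiv:2404.11509.
- Yang, J.; and Ren, S. 2023. Learning-Assisted Algorithm Unrolling for Online Optimization with Budget Constraints. *AAAI*. arXiv:2212.01689.
- Zhang, T. 2002. Covering Number Bounds of Certain Regularized Linear Function Classes. *JMLR* 2.

# Appendix

We write $[x]_r$ for $x$ clipped to $[-r,r]$.

## A Proof of Proposition 3.1

For linear models, start with $w=0$ and predict $w^\top\phi_t$. While the error on the current input exceeds $r$, add $\pm r\phi_t/W^2$ to $w$, with the sign that reduces the error. Each update decreases $\|\kappa\theta_t-w\|^2$ by at least $r^2/W^2$, so there are at most $A_0/r^2$ updates. Their rounds and signs determine a forecaster, and there are at most $(2m+1)^{A_0/r^2}$ such lists.

For nonincreasing functions, round $\kappa f_t$ down to a multiple of $r$. On $G$, the result is determined by $\lfloor\kappa/r\rfloor$ thresholds, each with at most $m+1$ positions.

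For parametric models, use an $(r/\Lambda)$-net of the unit ball, of size at most $(1+2\Lambda/r)^P\le(1+2\Lambda)^{P/r}$. ∎

## B Proofs of Results in Section 4

### B.1 Proof of Lemma 4.1

The truncated allowances sum to $\min\{Y_N,B\}$, so $\pi$ is feasible. Since $\ell_c$ is $1$-Lipschitz and $Y_N^f\le B$, truncation costs at most
$$(Y_N-B)_+\le\lambda_{N+1}(Y_N-Y_N^f).$$
Optimality of $y_t$ gives $\ell_{c_t}(y_t)-\ell_{c_t}(y_t^f)\le\lambda_t(y_t^f-y_t)$. Add these inequalities and sum by parts. ∎

### B.2 Proof of Lemma 4.2

At level $k\ge1$, each pair $(e,e')\in\mathbb G_k\times\mathbb G_{k-1}$ predicts $u_j=[e_j-e'_j]_{3r_k}$. Give it weight proportional to $\exp(-\eta_k\sum_{s<j}d_su_s)$, where $\eta_k=\alpha/(9Kr_k^2)$. Let $p_j^k$ be the weighted mean, and output $p_j=\sum_{k=1}^Kp_j^k$.

The losses $d_ju_j$ lie in an interval of length $6r_k|d_j|$. Hoeffding's lemma therefore gives the usual exponential-weights bound against each pair:
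$$\sum_jd_j(p_j^k-u_j)\le\frac{2\cdot4^kH}{\eta_k}+\frac{9\eta_kr_k^2}2\sum_jd_j^2=\frac{18KHr_0^2}\alpha+\frac\alpha{2K}\sum_jd_j^2.$$
Consecutive approximations to $(v_j)$ differ by at most $3r_k$, so their differences are not clipped. These differences telescope to a sequence within $r_K$ of $(v_j)$. Summing over $k$ proves (a).

For (b), boundedness and continuity follow from the construction. Reweighting by $\exp(-\eta_kd\,u_j)$ changes the mean of $u_j$ at rate $-\eta_k\mathrm{Var}(u_j)$ in $d$, which has magnitude at most $\alpha/K$. Replacing $u_j$ by $u_{j+1}$ then changes the mean by at most $2\omega$. Sum over the $K$ levels. ∎

### B.3 Proof of Proposition 4.3

Fix $f$ and write $\psi_t(b)=\min\{b,D_{c_t}(f_t(b,c_t))\}$. Extend $\psi_t$ to $\mathbb R$ by first clipping $b$ to $[0,N]$. For $b\ge b'$, Definition 1 and $0\le\psi_t\le1$ give
$$-\gamma(b-b')\le\psi_t(b)-\psi_t(b')\le b-b'+\chi.\tag{4}$$

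**One aggregator per step.** Put $\nu=N/n$ and $G=\{0,\nu,\dots,N\}$. Apply Definition 2 with $m=n^4$. On input $(b,c)$, replace each forecast $e$ by $\min\{b,D_c(e/\kappa)\}$. This gives forecasters for $\psi_t$ with the same accuracy.

For each $t$, apply Lemma 4.2 with initial radius $1$, $K'=\lceil\log_24n\rceil$ levels, entropy constant $H'=A\ln(2n^4+1)$ and $\alpha=\delta/2$. Set $Q=72K'^2H'$. The resulting aggregator predicts in $[-3,3]$. Over at most $J\le n^4$ rounds with feedback $\pm1$, its regret against $\psi_t$ is at most
$$\frac{\delta J}4+\frac{Q}{2\delta}+\frac J{4n}\le\frac{\delta J}2+\frac Q{2\delta}.\tag{5}$$

**Passes and corrections.** A *pass* through an episode starts from $\hat b_1=B$. At step $t$, it rounds $\hat b_t$ down to $q_t\in\nu\mathbb Z$ and queries aggregator $t$ at $(q_t,c_t)$, with $q_t$ clipped to $[0,N]$. Given the answer $\hat y_t$, it sets $\hat b_{t+1}=\hat b_t-\hat y_t$. A query does not change an aggregator's state.

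Let $\xi_t=\hat y_t-\psi_t(q_t)$, so that $|\xi_t|\le4$. Call the times $\lceil j\nu\rceil$, $1\le j\le n$, *checkpoints*. Suppose some checkpoint $\tau$ and sign $\varsigma$ satisfy
$$\varsigma\sum_{t\le\tau}\xi_t>\delta N.$$
We then make a *correction*. Each of the aggregators $1,\dots,\tau$ records its query as a round with feedback $\varsigma$, and we start a new pass through the same episode. If there is no such checkpoint, we accept the pass and move to the next episode.

After $J\le n^4$ corrections in total, the regrets of the $N$ aggregators sum to at least $J\delta N$. By (5), $J\le Q/\delta^2\le n^3$. The procedure therefore terminates after at most $Q/\delta^2$ corrections.

**The forecasters.** A correction is specified by its episode, checkpoint and sign. There are at most $(2n^2+1)^{Q/\delta^2}$ lists of at most $Q/\delta^2$ corrections. Any list can be replayed without knowing $f$.

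The replay can also be done online. Step $t$ of a pass depends only on earlier episodes, $B$, the contexts $c_1,\dots,c_t$, and the first $t$ steps of earlier passes. Hence all passes through an episode can be advanced together.

For each list, forecast $\sum_{s\le t}\hat y_s$ from the final pass through the current episode. These forecasters form $\mathbb G(\delta)$, and their increments are at most $3$.

**Accuracy.** Consider an accepted pass. Every time is within $\nu$ of a checkpoint, so every prefix sum of $\xi$ has magnitude at most $\delta N+4\nu\le5\delta N$. Every interval sum thus has magnitude at most $10\delta N$.

Let $b_t$ be the remaining budget of $h_f$. For $t\le N+1$, put $e_t=\hat b_t-b_t$ and $u_t=q_t-b_t$, rounding $\hat b_{N+1}$ in the same way. Then $e_1=0$, $|u_t-e_t|\le\nu$, and
$$e_{t+1}=e_t-\big(\psi_t(q_t)-\psi_t(b_t)\big)-\xi_t.$$
By (4),
$$e_{t+1}\le\begin{cases}e_t+\gamma u_t-\xi_t,&u_t>0,\\ \nu+\chi-\xi_t,&u_t\le0.\end{cases}$$
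If $u_t>0$, apply these inequalities from the last earlier index with $u_s\le0$, or from the start if there is none. This gives
$$|u_t|\le2\nu+\chi+10\delta N+\gamma\sum_{s<t}|u_s|.$$
The case $u_t<0$ is symmetric. Induction yields $|u_t|\le\rho^{t-1}(12\delta N+\chi)$. The forecast error at step $t$ is therefore $|e_{t+1}|\le\rho^N(13\delta N+\chi)$. ∎

## C Proofs of Results in Section 5

### C.1 The Hard Distributions

The lower bounds use $\mathcal X=[0,1]$, $g=x$ and $l=(z-x)^2/2$, where $z\in[1/2,1]$ is part of the context. Then $D_c(\lambda)=(z-\lambda)_+$ for $\lambda\ge0$, and Assumption 1 holds with $\kappa=1$. The total budget is $N/4$.

Write $x_t=1/4+u_t$. Let $\bar b_t$ be the budget remaining before step $t$ under the equal split $u\equiv0$, and call $e_t=b_t-\bar b_t$ the *surplus*. The convention of Yang and Ren that the last price is zero changes none of the estimates below.

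Fix $N=T_1+T_2$, an integer $m$, a number $a\in(0,1]$ and signs $\sigma\in\{\pm1\}^m$. Under $\mathcal P_\sigma$, draw a uniform label $i\in\{1,\dots,m\}$ and then a sign $\zeta$ with mean $a\sigma_i$. Every context shows the label. We set $z=3/4$ in the first $T_1$ steps and $z=3/4+\zeta/4$ afterwards.

Put $w=1/2+\zeta/4$, $U=\sum_{t\le T_1}u_t$ and $U'=\sum_{t>T_1}u_t$. If $L_0$ is the cost of the equal split, then
$$L-L_0=-\frac U2-wU'+\frac12\sum_tu_t^2.\tag{6}$$
For a policy that spends the whole budget, this becomes
$$L-L_0=\frac{\zeta U}4+\frac12\sum_tu_t^2.\tag{7}$$

**Lemma C.1.** If $\sigma$ is uniform, every learner satisfies $\mathrm E[L-L_0]\ge-T_2na^4/(16m)$.

*Proof.* Let $S$ be the training set and $\tau=\mathrm E[\zeta\mid S,i]/4$. For $t>T_1$, use $u_t^2/2\ge\tau u_t-\tau^2/2$ in (6). Feasibility gives $U'\le-U$, and $w-\tau\ge0$. Hence
$$L-L_0\ge(\zeta/4-\tau)U-T_2\tau^2/2.$$
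The quantity $U$ depends only on $S$, $i$ and the learner's randomness, so the first term has mean zero.

For each fixed label $i$, we have $\tau=a\,\mathrm E[\sigma_i\mid S]/4$. Pinsker's inequality gives $\mathrm E\big[\mathrm E[\sigma_i\mid S]^2\big]\le2I(\sigma_i;S)$. Compare $\mathcal P_\sigma$ with the distribution that makes $\zeta$ fair on label $i$, which does not depend on $\sigma_i$. The relative entropy per episode is at most $a^2/m$. Thus $I(\sigma_i;S)\le I(\sigma_i;S\mid\sigma_{-i})\le na^2/m$, and $\mathrm E\tau^2\le na^4/(8m)$. ∎

### C.2 Proof of Theorem 5.1

The hard model stores a very small weight for each label and uses the budget to amplify it.

Choose $T_2=\min\{\lceil N/2\rceil,\lceil2/\gamma\rceil\}$, with $2/0=\infty$. Put $T_1=N-T_2$ and $s=\sum_{j=0}^{T_1-1}\rho^{-j}$. We have $\gamma T_2\le3$, $T_1\ge T_2/2$ and $s\le\min\{T_1,2/\gamma\}$. Consequently,
$$\frac{T_2}{41}\le s\le T_2,\qquad \rho^{T_1-1}\ge e^{-4}\rho^N,\qquad \frac{T_2}N\ge\frac1{2(1+\gamma N)}.\tag{8}$$
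Set
$$a^2=\min\Big\{1,\tfrac18\rho^{T_1-1}\sqrt{A/n}\Big\},\qquad m=\lceil400na^2\rceil,\qquad\beta=\frac a{8\rho^{T_1-1}}.$$
For $\theta\in\mathbb R^m$ with $\|\theta\|^2\le A/4$, define
$$f_t(b,c)=\begin{cases}\frac12+[\gamma(b-\bar b_t)]_{1/8}+\theta_i,&t\le T_1,\\[2pt] z-\min\{\frac12,\ b/(N-t+1)\},&t>T_1.\end{cases}$$
All slopes lie in $[-1,\gamma]$. The model is linear with shared weight $(1,\theta)$. Its features are the part not involving $\theta$ and, for $t\le T_1$, the $i$th unit vector. Thus $W^2\le2$ and $Z^2\le1+A/4\le A/2$.

The choice $\theta=\beta\sigma$ is allowed, because $m\beta^2\le400A/4096+1/64\le A/4$. Under this choice, induction gives, for $t\le T_1$,
$$\gamma e_t=\theta_i(\rho^{t-1}-1),\qquad u_t=-\theta_i\rho^{t-1}.$$
Clipping is inactive since $\beta\rho^{T_1-1}\le1/8$. Also $U=-\sigma_ias/8$, so the first phase leaves a budget between $T_2/8$ and $3T_2/8$. The budget therefore does not bind in the first phase, and the second phase spends the remainder evenly. By (7) and (8),
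$$\mathrm E[L(h_f)-L_0]\le-\frac{a^2s}{32}+\frac{a^2s}{128}+\frac{a^2s^2}{128T_2}\le-\frac{a^2s}{64}\le-\frac{T_2a^2}{2624}.$$

By Lemma C.1, every learner has $\mathrm E[L-L_0]\ge-T_2a^2/6400$ on average over $\sigma$. For some $\sigma$, its total excess cost is therefore at least $T_2a^2/4500$. With (8), this gives $\mathcal E_n\ge c_0\Phi/(1+\gamma N)$.

If $\rho^N\le\sqrt n$, then $\gamma N\le\ln n$ and we are done. Otherwise, use the construction with the smaller slope $\gamma'$ defined by $(1+\gamma')^N=\sqrt n$. Both slopes give $\Phi=1$, and $\gamma'N\le\min\{\gamma N,\ln n\}$. ∎

### C.3 Proof of Theorem 5.2

If $Q>n$, the claimed bound exceeds $1$ for a suitable $C$, and consuming nothing attains it. Otherwise, run Algorithm 1.

For $k\le K$ we have $2^{-k}\ge1/n$ and $\chi\le2^{-k}N$. By Proposition 4.3, Lemma 4.2(a) applies to the targets $Y_t^f$ with the parameters in (2).

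In each episode,
$$\sum_td_t\lambda_t=\frac12\Big(\lambda_{N+1}^2-\lambda_1^2-\sum_td_t^2\Big)\le\frac12-\frac12\sum_td_t^2.$$
Substitute $Y_t=p_t+\mu\lambda_t$ in Lemma 4.1, sum over episodes, and apply Lemma 4.2(a). The total regret $R$ satisfies
$$R\le\frac{n\mu}2+\frac{36K^2Hr_0^2}\mu+\sum_{i,t}\Big(r_K|d_{i,t}|-\frac\mu4d_{i,t}^2\Big).$$

For $t<N$, equation (3) gives $\mu d_t=y_{t+1}-(p_{t+1}-p_t)$. Lemma 4.2(b) with $\omega=3$ then gives $\mu|d_t|\le1+\mu|d_t|/2+6K$, so $|d_t|\le14K/\mu$. For $t=N$, the summand is at most $r_K^2/\mu$. Hence
$$\frac Rn\le\frac\mu2+\frac1\mu\Big(\frac{36K^2Hr_0^2}n+14KNr_K+r_K^2\Big)\le\frac{3\mu}2,$$
where the last step uses $14N\le r_0$ and (2). Finally, $K^2H=O(A\ln^6n)$ and $K2^{-K}=O(\ln n/n+\chi\ln N/N)$. This proves the regret bound.

To bound $\mathcal E_n$, choose $I$ uniformly from $\{1,\dots,n\}$. Run the algorithm on $I-1$ training episodes and use it on the test episode. Its expected cost equals the algorithm's expected average cost over $n$ independent episodes. ∎

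### C.4 Proof of Theorem 5.3

Use $\mathcal P_\sigma$ with $T_1=T_2=N/2$, $a=1$ and $m=16n$, so that $\zeta=\sigma_i$. Let $M\in\{1,2\}$ be the number of budgets, each equal to $N/(4M)$. For $M=2$, odd steps consume only resource 1 and even steps only resource 2. Lemma C.1 uses only the sum of the budget constraints, so every learner has
$$\mathrm E[L-L_0]\ge-N/512.\tag{9}$$

Put $\beta=1/(8\sqrt m)$. We define one model for each $\sigma$. In the first $M$ steps all prices equal $1/2+\beta\sigma_i$, which gives each resource a surplus of $\beta\sigma_i$.

For $M<t\le T_1$, write $e=b-\bar b_t$. If $M=1$, the price is $1/2+[\gamma e]_{1/8}$. If $M=2$, the price vector is
$$\big(\tfrac12,\tfrac12\big)-v\,[\gamma v^\top e]_{1/8},$$
where $v=(1,-2)$ at odd steps and $v=(-2,1)$ at even steps. This vector is $5\gamma$-Lipschitz in $b$. It is the gradient of $(b^{(1)}+b^{(2)})/2-\Psi(v^\top e)$, where $\Psi'(x)=[\gamma x]_{1/8}$. That function is concave because $\Psi$ is convex.

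Let $j$ be the resource in use and $j'$ the other one, with $j'=j$ if $M=1$. In both cases the surplus update is
$$e^{(j)}\leftarrow e^{(j)}+[\gamma(2e^{(j')}-e^{(j)})]_{1/8}.$$
The update is odd, so it suffices to follow $\sigma_i=1$. Since $\gamma\le1$, it is nondecreasing in both arguments. Thus, if all surpluses are at least $x>0$, then $M$ steps later they are all at least $x+\min\{\gamma x,1/8\}$.

Starting from $\beta$, this lower bound reaches $1/(8\gamma)$ by step
$$M\left(1+\left\lceil\frac{\ln(\sqrt m/\gamma)}{\ln(1+\gamma)}\right\rceil\right)\le\frac N{10}+4+\frac4\gamma\ln\frac4\gamma\le\frac{T_1}4,$$
provided $N$ is large. Afterwards it grows by $1/8$ every $M$ steps. The surpluses at the end of the first phase therefore sum to at least $3T_1/32$. By symmetry, $\zeta U\le-3N/64$ for either sign.

The surplus of resource $j$ at that time is $\zeta e_j^*$, for a fixed number $0\le e_j^*\le T_1/(8M)$. In particular, no budget binds in the first phase. In the second phase, give resource $j$ the price $z-1/4-\zeta Me_j^*/T_2$. This depends only on the context, since $\zeta=4z-3$, and it spends each budget exactly.

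All $|u_t|$ are at most $1/8$, so (7) gives
$$L-L_0\le-\frac{3N}{256}+\frac N{128}=-\frac N{256}.$$
Comparison with (9) proves $\mathcal E_n\ge1/512$.

As features, take the $M$ parts of the price that do not involve $\sigma$, together with the label's unit vector for $t\le M$. Then $W^2\le3$, and the squared Frobenius norm of the weights is $M(1+1/64)\le4$. ∎

### C.5 Proof of Proposition 5.4

Fix $n$ episodes, a weight $\theta$ in the class, and $r\in(0,1]$. Start from $\theta'=0$ and run its policy on all the episodes. If some visited input has $\kappa|(\theta-\theta')^\top\phi|>r$, apply the update of Appendix A to $w=\kappa\theta'$ and run the policy again. There are at most $A/r^2$ updates. Each is specified by an episode, a step and a sign, so there are at most $(2nN+1)^{A/r^2}$ possible final weights.

In one episode, let $e_t$ be the remaining budget under the final $\theta'$ minus that under $\theta$. By (4), the difference in consumption is $\alpha_te_t+\xi_t$, with $\alpha_t\in[-\gamma,1]$ and $|\xi_t|\le r$. Thus
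$$|e_{t+1}|\le(1-\alpha_t)|e_t|+r.$$
It follows that $\sum_t\alpha_t|e_t|\le Nr$ and $\gamma|e_t|\le r(\rho^N-1)$. Since $|\alpha_t|\le\alpha_t+2\gamma$, the total costs differ by at most
$$\sum_t(|\alpha_te_t|+r)\le2N\rho^Nr.$$

After subtracting the fixed function $\sum_t\ell_{c_t}(1)$, the total costs lie in $[0,N]$. At each scale $\varepsilon\le N$, their log covering number on the sample is at most $\Lambda^2/\varepsilon^2$, where $\Lambda=2N\rho^N\sqrt{A\ln(2nN+1)}$. Dudley's entropy integral bounds the Rademacher complexity by
$$\frac{4N}{\sqrt n}+\frac{12}{\sqrt n}\int_{N/\sqrt n}^N\frac\Lambda\varepsilon\,d\varepsilon=O\Big(\frac{\Lambda\ln n}{\sqrt n}\Big).\qquad∎$$

### C.6 Proof of Theorem 5.5

Use the quadratic problem with $z=3/4$ at every step. Every feasible policy has $L\ge N/8+\frac12\sum_tu_t^2$, and the equal split costs $N/8$.

Let $m=2n$ and $\beta=1/(12\sqrt m)$. The context carries a label $(i,s)\in\{1,\dots,m\}\times\{\pm1\}$. For $\|\theta\|\le1/12$, define
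$$f_1=\tfrac12-s\beta+\theta_i,\qquad f_t=\tfrac12-[3(b-\bar b_t)]_{1/4}\quad(t\ge2).$$
As in Appendix C.2, this is a linear class with weight $(1,\theta)$, and $Z^2W^2\le3$.

Draw $\sigma$ uniformly. In each episode, let $i$ be uniform and $s=\sigma_i$. The model $\theta=\beta\sigma$ produces the equal split.

For any allowed $\theta$, the surplus $e_2=\theta_i-s\beta$ has magnitude at most $1/6$. For $2\le t<N$, we have $u_t=[3e_t]_{1/4}$ and
$$|e_{t+1}|=\begin{cases}2|e_t|,&|e_t|\le1/12,\\ 1/4-|e_t|,&1/12\le|e_t|\le1/6.\end{cases}$$
The budget does not bind at these steps, since $\bar b_{t+1}\ge1/4>1/6$.

Suppose $|e_2|\ge\beta$. Then $|e_t|$ enters $[1/12,1/6]$ by step $2+\lceil\log_2\sqrt m\rceil\le N/2+3$ and stays there. Hence $|u_t|=1/4$ on at least $N/2-3\ge N/4$ steps, and the excess cost is at least $N/128$.

With probability at least $1-n/m=1/2$, the test index $i$ is absent from the training set. In that event $s$ is uniform and independent of the learned weight, so $|\theta_i-s\beta|\ge\beta$ with conditional probability at least $1/2$. The excess cost is never negative, and its expectation is therefore at least $N/512$. ∎
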